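# A Short Correctness Proof for Goal-Driven Query Answering over Existential Rules with Equality

Claude

*Autonomous unpublished manuscript*

## Abstract

Benedikt, Motik, and Tsamoura answer a query over existential rules with equality by transforming the rules six times and chasing the result. Their main theorem says that this procedure terminates and returns exactly the answers, provided that the Skolem chase of the singularized rules always terminates. We give a short, self-contained proof. Instead of showing that each transformation preserves the answers, we compare the final chase directly with the fixpoint of the singularized rules, using one induction in each direction. The algorithm is unchanged. We make explicit the conventions that it needs: only query rules produce query facts, and the chase normalizes rule heads and prefers constants as representatives.

## 1 Introduction

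*Existential rules with equality*, or *tuple- and equality-generating dependencies* (TGDs and EGDs), can assert that unnamed objects exist and that two objects coincide. Queries over such rules are often answered with the *chase*, which may derive many facts unrelated to the query. Benedikt, Motik, and Tsamoura (2018), henceforth BMT, avoid much of this work by combining *singularization* (Marnette 2009), a *relevance analysis*, and a variant of *magic sets* (Beeri and Ramakrishnan 1991). Their Theorem 5 states that the resulting algorithm is sound, complete, and terminating whenever the Skolem chase of the singularized rules terminates on all base instances.

BMT prove this stage by stage. Their argument has five intermediate results and nine inductions over fixpoint computations. It carries a syntactic invariant, *≈-safety*, through the stages, and it quotes the correctness of singularization and of the chase. Tsamoura and Motik (2024) extend the technique to second-order dependencies, with proofs in five appendices. We do not treat that more general setting.

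Short arguments are known for some of the ingredients. For magic sets without equality, Drabent (2012, Appendix B), following Mascellani and Pedreschi (2002), uses the invariant that a derivable fact holds whenever its magic atom does. Carral and Urbani (2020, Theorem 3) transfer termination from a singularization to a chase with equality by simulating one chase in the other. Their result concerns constant-free rules, a chase that fires only unsatisfied TGDs, and representatives of least depth, so it does not apply directly here. We adapt both ideas, and we reprove what we need of Marnette's result on singularization.

In this paper we prove BMT's theorem, under the conventions (C1) and (C2) of Section 2, by comparing only the two ends of the pipeline. This simplifies the proof in three ways.

- Completeness is proved inside a structure where ≈ is the identity. Reflexivity then holds automatically, so ≈-safety is not tracked. One induction handles relevance analysis and magic sets together.
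- No intermediate program is shown to be sound or terminating. One labelling of the terms built by the final chase gives both properties.
- Congruence axioms are never used.

The proof relies on no cited result. The statements appear in Sections 4–6, and all proofs are in the appendix.

## 2 Preliminaries

An atom is an *equality* $s\approx t$ or is *relational*. A *fact* is a ground atom, and an *instance* is a set of facts. A *base instance* is finite and function-free, and it may contain equalities. The *arguments* of an instance are the top-level arguments of its facts. Maps and relations extend to tuples componentwise. We write $\models_\approx$ for entailment over structures that interpret ≈ as the identity. Distinct constants may denote the same element.

An *existential rule* is a TGD $\lambda\to\exists\vec y.\rho$ or an EGD $\lambda\to t_1\approx t_2$. Rules are function-free but may contain constants, and $\lambda,\rho$ are conjunctions of relational atoms. The variables $\vec y$ occur in $\rho$, and all other variables occur in $\lambda$. The *frontier* of a TGD lists the variables shared by $\lambda$ and $\rho$.

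We fix a finite set $\Sigma$ of existential rules, a query predicate $Q$, and a base instance $B$ over ≈ and the predicates of $\Sigma$. A tuple $\vec a$ of constants is an *answer* if $\Sigma\cup B\models_\approx Q(\vec a)$. That $\Sigma$ *defines* $Q$ is understood as follows.

**(C1)** Predicate $Q$ occurs in $\Sigma\cup B$ only in the heads of *query rules* $\lambda\to Q(x_1,\dots,x_n)$, where the $x_i$ are variables.

A *program* is a finite set of rules $H\leftarrow A_1\wedge\dots\wedge A_n$, possibly with function symbols. Its *least fixpoint* on a base instance is computed in rounds, with ≈ treated as an ordinary predicate. Program $\mathsf{ST}$ consists of the symmetry and transitivity rules for ≈. Program $\mathsf{Ref}$ contains $x_i\approx x_i\leftarrow R(x_1,\dots,x_n)$ for each relational predicate $R$ of $\Sigma$ and each $i$. To *eliminate* a body equality $x\approx t$ is to delete it and substitute $t$ for $x$ throughout the rule.

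*Skolemization* $\mathsf{sk}$ replaces each existential variable $y$ of a TGD $\tau$ by $f_{\tau,y}(\vec x)$, where $\vec x$ is the frontier. It then turns each existential rule into one program rule per head atom. We call the heads obtained from $\tau$ its *Skolemized heads*.

The *chase* applies to programs whose bodies consist of relational atoms over variables. It fixes a well-order on ground terms. Its state at time $k$ consists of an equivalence relation $\equiv_k$ on ground terms and a relational instance $I_k$. The *representative* $\mu_k(t)$ is the least term equivalent to $t$, and $\mu_k[\cdot]$ applies $\mu_k$ to top-level arguments.

Initially, $\equiv_0$ is generated by the equalities of $B$, and $I_0$ is the image under $\mu_0$ of the relational facts of $B$. A *step* picks a rule with head $H$ and a substitution $\sigma$ that maps its body into $I_k$.

- If $\sigma(H)$ is $s\approx t$, the step merges the classes of $s$ and $t$ and sets $I_{k+1}=\mu_{k+1}[I_k]$.
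- Otherwise, it adds $\mu_k[\sigma(H)]$ to $I_k$.

**(C2)** A step is allowed only if it changes the state, so heads are tested after normalization. Constants precede functional terms in the well-order.

A *run* performs steps in any order for as long as one is allowed. For $j\le k$ we have $\mu_k\circ\mu_j=\mu_k$ and $\mu_k[I_j]\subseteq I_k$.

Each state defines a first-order structure $M_k$ whose elements are the representatives. A constant $c$ denotes $\mu_k(c)$, and a function symbol $f$ denotes $\vec t\mapsto\mu_k(f(\vec t))$. The relations are given by $I_k$, and ≈ is the identity.

BMT leave parts of (C1) and (C2) implicit, but the theorem needs them. Suppose that $T(a,b)\in B$ and that $Q(a)$ is either given in $B$ or produced by $T(x,y)\to Q(a)$. Relevance analysis can then discard the EGD $T(x,y)\to x\approx y$ and lose the answer $b$. Without (C2), a step could repeat forever with no effect, or an answer could be represented by a functional term and be skipped in the output.

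## 3 Motivation and Overview

BMT's procedure is shown below. The following sections define its components.

> **Algorithm 1** (BMT). *Input:* $\Sigma$ and $B$.
>
> 1. $\Sigma_1:=\mathsf{sg}(\Sigma)$
> 2. $P_2:=\mathsf{sk}(\Sigma_1)$
> 3. $P_3:=\mathsf{relevance}(P_2,B)$
> 4. $P_4:=\mathsf{magic}(P_3)$
> 5. $P_5:=\mathsf{defun}(P_4)$
> 6. $P_6:=\mathsf{desg}(P_5)$
> 7. Run the chase of $P_6$ on $B$, obtaining $I$ and $\mu$.
> 8. For each $Q(\vec a)\in I$ with $\vec a$ constants, output all tuples $\vec b$ of constants with $\mu(\vec b)=\vec a$.

Throughout, $J$ denotes the least fixpoint of $P_2\cup\mathsf{Ref}\cup\mathsf{ST}$ on $B$. BMT's hypothesis, that the Skolem chase of $\mathsf{sg}(\Sigma)$ always terminates, means that this program has a finite least fixpoint on every base instance.

The chase in line 7 does not simply compute a part of $J$.

**Example 1.** Let $B=\{A(b)\}$, let $a$ precede $b$, and let $\Sigma$ consist of
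$$A(x)\to\exists y.R(x,y),\qquad R(x,y)\to x\approx a,\qquad R(x,y)\to Q(x).$$
The only functional term in $J$ is $f(b)$. The chase derives $R(b,f(b))$ and replaces $b$ by $a$. It then fires the first rule again and builds $f(a)$.

The term $f(a)$ is also absent from the fixpoint of the magic program that BMT bound in their Theorem 3. Thus that bound alone does not show that line 7 terminates. We will give both $f(a)$ and $f(b)$ the *label* $f(b)$, and show that each label is used finitely often.

The plan is as follows. Instance $J$ contains exactly the answers (Proposition 1). They hold in every model of $P_4\cup B$ with true equality (Proposition 2), and the chase produces such a model (Proposition 3). Conversely, labels take the chase back into $J$, which gives soundness and termination (Proposition 4).

## 4 Singularization

Singularization turns joins and constants in rule bodies into explicit equalities.

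**Definition 1.** To obtain $\mathsf{sg}(\Sigma)$, first rewrite each query rule, using fresh variables $x_i'$, as
$$\lambda\wedge x_1\approx x_1'\wedge\dots\wedge x_n\approx x_n'\to Q(x_1',\dots,x_n').$$
Then, in the relational body atoms of each rule, choose one *retained occurrence* of each variable. Replace every other argument occurrence $t$ in these atoms, whether variable or constant, by a fresh variable $z$, and add $z\approx t$ to the body.

A rule with existential variables keeps its head and frontier, so we use the same Skolem symbols for it and for its singularization.

Write $u\sim v$ if $u=v$ or $(u\approx v)\in J$. By $\mathsf{ST}$, this is an equivalence relation on ground terms. The next lemma says that a match up to $\sim$ is enough to fire a rule in $J$.

**Lemma 1.** *Let $\tau\in\Sigma$ have body $\bigwedge_j R_j(\vec t_j)$, and let $\theta$ map its body variables to ground terms. Suppose that $R_j(\vec u_j)\in J$ and $\vec u_j\sim\theta(\vec t_j)$ for each $j$. Let $\nu(x)$ be the entry of the tuples $\vec u_j$ at the retained occurrence of $x$. Then $\nu(H)\in J$ for each Skolemized head $H$ of $\tau$.*

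**Proposition 1.** *We have $\Sigma\cup B\models_\approx F$ for each function-free $F\in J$. Moreover, for a tuple $\vec a$ of constants, the following are equivalent:*

1. *$\vec a$ is an answer;*
2. *$Q(\vec u)\in J$ for some $\vec u\sim\vec a$;*
3. *$Q(\vec a)\in J$.*

## 5 Relevance Analysis and Magic Sets

BMT present these two transformations as worklist algorithms. We describe the sets that those algorithms compute.

Relevance analysis chooses an *abstraction* of $B$. This is a base instance $B'$ with $\eta(B)\subseteq B'$ for some map $\eta$ from constants to constants that fixes the constants of $P_2$. It then computes the least fixpoint $J'$ of $P_2\cup\mathsf{Ref}\cup\mathsf{ST}$ on $B'$. We apply $\eta$ also inside functional terms. It maps ground instances of a rule to ground instances of the same rule, so $\eta(J)\subseteq J'$.

The analysis may be told that the *unique name assumption* (UNA) holds, meaning that $\Sigma\cup B$ entails no equality between distinct constants. In that case, facts $c\approx c$ with $c$ a constant are *exempt*. Otherwise no fact is exempt.

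**Definition 2.** Call a ground instance of a rule of $P_2\cup\mathsf{ST}$ *relevant* if its body is contained in $J'$ and its head is in $D$. Here $D$ is the least set that contains all function-free $Q$-facts of $J'$ and all nonexempt body facts of relevant instances.

Program $P_3$ consists of the rules of $P_2$ that have a relevant instance, after eliminating each body equality that is exempt in all relevant instances of its rule.

A variable introduced for a constant occurs in no head and in just one equality. Hence Skolem terms in $P_3$ still have only variables as arguments.

An *adornment* $\beta$ marks each position of a predicate $R$ as bound ($\mathsf b$) or free ($\mathsf f$). The corresponding *guard* of an atom $R(\vec t)$ is $m_R^\beta(\vec t^{\,\beta})$, where $m_R^\beta$ is a fresh predicate and $\vec t^{\,\beta}$ lists the bound arguments. For ≈, the adornment $\mathsf{ff}$ is forbidden, and $m_\approx^{\mathsf{bf}}$ and $m_\approx^{\mathsf{fb}}$ are the same predicate. An atom is *intensional* if its predicate occurs in a head of $P_3\cup\mathsf{ST}$.

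**Definition 3.** Program $P_4$ is the least program that contains the *seed* $m_Q^{\mathsf f\cdots\mathsf f}\leftarrow$ and is closed under the following construction. Let $r\in P_3\cup\mathsf{ST}$ have head $H$, and let $G$ be a guard of $H$ whose predicate occurs in $P_4$. A fixed *strategy* orders the body of $r$ as $A_1,\dots,A_n$. For each intensional $A_i$, it picks a guard $G_i$ of $A_i$ whose variables occur in $G,A_1,\dots,A_{i-1}$. Then $P_4$ contains the *modified rule* (1) and the *magic rules* (2):
$$H\leftarrow G\wedge A_1\wedge\dots\wedge A_n,\tag{1}$$
$$G_i\leftarrow G\wedge A_1\wedge\dots\wedge A_{i-1}\qquad(A_i\text{ intensional}).\tag{2}$$

BMT place a further condition on the ordering, which we do not need. We use just one property of the two transformations.

**Proposition 2.** *If $Q(\vec a)\in J$ for a tuple $\vec a$ of constants, then $P_4\cup B\models_\approx Q(\vec a)$.*

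## 6 Final Transformations

The last two transformations bring the rule bodies into the form required by the chase. In the bodies of $P_4$, Skolem terms occur only as arguments of guards.

**Definition 4.** Program $P_5$ is obtained from $P_4$ as follows, using fresh predicates $F_c,F_f$ and fresh variables $z_t$.

1. Replace each constant $c$ in a body by $z_c$, add $F_c(z_c)$ to that body, and add the rule $F_c(c)\leftarrow$.
2. Replace each term $t=f(\vec x)$ in a body by $z_t$, and add $F_f(\vec x,z_t)$ to that body.
3. For each $f$ met in step 2 and each rule with a head argument $f(\vec x)$, add a *companion* rule with the same body and with head $F_f(\vec x,f(\vec x))$.

Program $P_6$ is obtained from $P_5$ by eliminating all body equalities.

Each body equality in (1) or (2) has a bound argument, which is a constant or a variable that occurs earlier in the body. Reading from left to right, we see that body equalities link every variable of a rule of $P_5$ to a variable of a relational body atom. So all head variables of $P_6$ occur in the bodies, and the chase is applicable.

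The matches in $I_k$ of a rule of $P_6$ correspond exactly to the assignments that satisfy in $M_k$ the body of its original in $P_5$, and both give the same instantiated head. **From now on we regard each step as applying a rule of $P_5$ in $M_k$.** The values of its variables are arguments of $I_k$.

**Proposition 3.** *If a run ends at time $k$, then $M_k$ satisfies $P_4\cup B$.*

**Proposition 4.** *Every run has the following properties.*

*(a) If $Q(\mu_k(\vec a))\in I_k$ for a tuple $\vec a$ of constants, then $Q(\vec u)\in J$ for some $\vec u\sim\vec a$.*

*(b) If $J$ is finite, then the run is finite.*

These propositions give the main result. Its last sentence is BMT's Theorem 5.

**Theorem 1.** *Let $\Sigma$ be a finite set of existential rules and $B$ a base instance, and assume (C1) and (C2). If $J$ and $J'$ are finite, then Algorithm 1 terminates and outputs exactly the answers to $Q$ on $\Sigma\cup B$, for every strategy and every order of chase steps. In particular, this holds for every $B$ and every abstraction if the Skolem chase of $\mathsf{sg}(\Sigma)$ terminates on all base instances.*

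## 7 Conclusion & Outlook

We proved BMT's algorithm correct by comparing its final chase with the fixpoint of the singularized rules. The proof uses finiteness of that fixpoint on only two instances, $B$ and its abstraction. A natural next step is to try the same comparison for the second-order dependencies of Tsamoura and Motik. There, equal arguments must yield equal function values, so the labelling would have to account for additional merges.

## A Proofs

### A.1 Properties of Singularization

**Proof of Lemma 1.** The arguments of the relational atoms in the singularized body are pairwise distinct variables. So $\nu$ extends to a substitution that maps these atoms to the facts $R_j(\vec u_j)$. For a query rule, also set $\nu(x_i')=\nu(x_i)$.

Each body equality becomes $u\approx v$, where $u$ is an entry of some $\vec u_j$ and $u\sim v$. Indeed, for an added atom $z\approx t$, both sides are $\sim$-equivalent to $\theta(t)$. If $u\neq v$, the equality is in $J$ by the definition of $\sim$. If $u=v$, it is in $J$ by $\mathsf{Ref}$. Hence all rules of $P_2$ obtained from $\tau$ fire under $\nu$. ∎

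**Proof of Proposition 1.** Expand any model of $\Sigma\cup B$ with true equality by letting the Skolem functions choose witnesses for the TGD heads. Singularization does not change the meaning of a rule when ≈ is the identity. So the expansion satisfies $P_2\cup\mathsf{Ref}\cup\mathsf{ST}\cup B$, and hence every fact of $J$. This proves the first claim and (3)⇒(1).

(1)⇒(2). Consider the structure on the $\sim$-classes of ground terms in which each constant denotes its class, ≈ is the identity, and the relations are the images of those of $J$. It satisfies $B$. A match of the body of $\tau\in\Sigma$ in this structure provides $\theta$ and $\vec u_j$ as in Lemma 1. Since $\nu(x)\sim\theta(x)$ for each body variable $x$, the facts $\nu(H)\in J$ show that the head of $\tau$ holds. The structure is thus a model of $\Sigma\cup B$. It therefore satisfies $Q(\vec a)$, which is (2).

(2)⇒(3). By (C1), $Q(\vec u)$ is derived by a singularized query rule. In its body, $x_i'$ occurs only in $x_i\approx x_i'$. By transitivity, the body stays in $J$ when the value of each $x_i'$ changes from $u_i$ to $a_i$. ∎

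### A.2 Completeness of Relevance Analysis and Magic Sets

The argument extends Drabent's invariant by the condition $\eta(F)\in D$.

**Proof of Proposition 2.** Let $M$ be a model of $P_4\cup B$ in which ≈ is the identity. Call $F\in J$ *requested* if

- $\eta(F)\in D$, and
- if $F$ is intensional, then $M$ satisfies a guard of $F$ whose predicate occurs in $P_4$.

The fact $Q(\vec a)$ is requested, by $\eta(J)\subseteq J'$ and the seed. We show that $M$ satisfies every requested fact $F$, by induction on the round in which $F$ enters $J$.

If $F\in B$ or $F$ has the form $u\approx u$, there is nothing to prove. Otherwise, $F$ is the head of a ground instance $\nu(r)$ of a rule $r\in P_2\cup\mathsf{ST}$ whose body facts enter $J$ earlier. Since $\eta(F)\in D$, the instance $\eta(\nu(r))$ is relevant. So, for each body fact $E$ of $\nu(r)$, either $\eta(E)\in D$ or $\eta(E)$ is exempt. In the exempt case, $E$ equates two constants, because $\eta$ preserves function symbols. By UNA and Proposition 1, $E$ then has the form $d\approx d$.

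It follows that $r$ survives as a rule $r'\in P_3\cup\mathsf{ST}$, and that $\nu$ gives the same value to both sides of each equality eliminated from $r$. Hence $\nu(r')$ has head $F$, and its body is contained in that of $\nu(r)$. In particular, $F$ is intensional. Since $F$ is requested, the head of $r'$ has a guard $G$ such that $M\models\nu(G)$ and $P_4$ contains the rules (1) and (2) for $r'$ and $G$.

Suppose that some body fact $\nu(A_i)$ is false in $M$, and take the least such $i$. This fact is not of the form $d\approx d$, so $\eta(\nu(A_i))\in D$. If it is intensional, rule (2) gives $M\models\nu(G_i)$. Thus $\nu(A_i)$ is requested, and it is true by the induction hypothesis, a contradiction. So all $\nu(A_i)$ are true, and rule (1) gives $M\models F$. ∎

### A.3 The Chase Computes a Model

**Proof of Proposition 3.** Write $I,\mu,M$ for the final state and its structure. By the initialization, $M\models B$. Function symbols in heads are applied only to variables, so a head argument $t$ has the value $\mu(\sigma(t))$ under an assignment $\sigma$. A violated rule would therefore allow another step. Hence $M\models P_5$.

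Now let $\sigma$ satisfy the body of a rule of $P_4$ in $M$, and give each $z_t$ the value of $t$. It suffices to verify the atoms added by Definition 4, since the corresponding rule of $P_5$ then yields the head. Atom $F_c(z_c)$ holds by the rule $F_c(c)\leftarrow$. For an atom $F_f(\vec x,z_{f(\vec x)})$, put $\vec t=\sigma(\vec x)$. We must show that $F_f(\vec t,\mu(f(\vec t)))\in I$.

The guard is true, so $\mu(f(\vec t))$ is an argument of $I$. Until a functional term is an argument of the instantiated head of some step, it is alone in its class and is not an argument of the current instance. So there is a first step, with assignment $\sigma'$, whose instantiated head has the argument $f(\vec t)$. At that step $f(\vec t)$ is not the value of a variable. The head therefore has an argument $f(\vec x')$ with $\sigma'(\vec x')=\vec t$.

By Definition 4, $P_5$ has a rule with head $F_f(\vec x',f(\vec x'))$ and the same body as the rule applied in that step. The assignment $\mu\circ\sigma'$ satisfies this body in $M$, and $\mu(\vec t)=\vec t$. Since $M\models P_5$, the required fact is in $I$. ∎

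### A.4 Soundness and Termination of the Chase

**Proof of Proposition 4.** Along the run, we give certain ground terms $s$ a *label* $\ell(s)$, which never changes. Initially, each constant of $\Sigma\cup B$ is its own label. All terms labelled later are functional.

A *witness* for a relational fact $R(\vec t)$ at time $k$ is a tuple $\vec s\equiv_k\vec t$ of labelled terms with $R(\ell(\vec s))\in J$. A witness remains one at later times, and also when $\vec t$ is replaced by an equivalent tuple. We maintain two invariants.

- **(A)** If $s\equiv_k s'$ and $s\ne s'$, then $s$ and $s'$ are labelled and $\ell(s)\sim\ell(s')$.
- **(B)** All arguments of $I_k$ are labelled, and each fact of $I_k$ over a predicate of $\Sigma$ has a witness.

Both hold at time $0$, since $B\subseteq J$. Consider a step at time $k$.

The modified rules obtained from $\mathsf{ST}$ hold in $M_k$, so they allow no step. The seed, the magic rules, and the rules $F_c(c)\leftarrow$ have function-free heads with fresh predicates. They add facts over arguments of $I_k$ and representatives of constants of $\Sigma$, so they preserve the invariants.

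Any other step applies a modified rule obtained from some $\tau\in\Sigma$, or a companion of such a rule. Its body contains the singularized body of $\tau$, with some equalities eliminated and with $z_c$ in place of each constant $c$. In $M_k$, ≈ is the identity and $F_c$ can hold only of $\mu_k(c)$. Give each eliminated variable the value of the term that replaced it. This yields an assignment $\sigma$ that satisfies the original body $\bigwedge_jR_j(\vec t_j)$ of $\tau$ in $M_k$. The instantiated head of the step is either $\sigma(H)$ for a Skolemized head $H$ of $\tau$, or $\sigma(F_f(\vec x,f(\vec x)))$ for a Skolem term $f(\vec x)$ of $\tau$.

By (B), each $R_j(\sigma(\vec t_j))$ has a witness $\vec s_j$. Let $\pi(x)$ be the entry of these witnesses at the retained occurrence of $x$, so that $\pi(x)\equiv_k\sigma(x)$. By (A), Lemma 1 applies to $\theta=\ell\circ\sigma$ and $\vec u_j=\ell(\vec s_j)$. With $\nu=\ell\circ\pi$, it gives
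$$\nu(H)\in J\quad\text{for every Skolemized head $H$ of $\tau$.}\tag{3}$$

*Case 1: $\tau$ is an EGD with head $t_1\approx t_2$.* The step merges the classes of $\pi(t_1)$ and $\pi(t_2)$. Their labels are $\sim$-equivalent by (3), so (A) is preserved. Each fact is replaced by an equivalent one, so (B) is preserved too.

*Case 2: $\tau$ is a TGD with frontier $\vec x$.* Suppose first that no earlier step involved the pair $(\tau,\sigma(\vec x))$. For every Skolem symbol $f$ of $\tau$, set
$$\ell\big(f(\sigma(\vec x))\big):=f\big(\ell(\pi(\vec x))\big).\tag{4}$$
This is the only way in which functional terms receive labels, so these terms had none before.

For each Skolemized head $H$ of $\tau$, apply $\pi$ to its variable arguments and $\sigma$ to its Skolem terms. The resulting tuple is equivalent to the arguments of $\sigma(H)$. By (4), its labels are the arguments of $\nu(H)$. By (3), it is therefore a witness for $\sigma(H)$.

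The facts $\sigma(H)$ depend only on $(\tau,\sigma(\vec x))$, so these witnesses also serve every later step with the same pair. In each such step, the arguments of the added fact are representatives of labelled terms, and so are labelled by (A). No classes are merged. Both invariants are thus preserved.

*Proof of (a).* By (B), the fact $Q(\mu_k(\vec a))$ has a witness $\vec s\equiv_k\vec a$. Then $Q(\ell(\vec s))\in J$, and $\ell(\vec s)\sim\vec a$ by (A).

*Proof of (b).* Let $L_d$ be the set of terms that ever receive a label of depth at most $d$, where constants have depth $0$. The set $L_0$ is finite. Since $\sigma(\vec x)=\mu_k(\pi(\vec x))$ in (4), each functional term in $L_{d+1}$ has the form $f(\mu_k(\vec s))$ for some $k$ and some tuple $\vec s$ over $L_d$. For a fixed $s$, the sequence $\mu_0(s),\mu_1(s),\dots$ is nonincreasing in a well-order, so it takes finitely many values. Hence every $L_d$ is finite.

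By (3), each label assigned in (4) is an argument of $J$. If $J$ is finite, the labels have bounded depth, so only finitely many terms are ever labelled. By (A), there are then only finitely many merges. After the last merge, each step adds a new fact over the labelled terms, by (B). The run is therefore finite. ∎

### A.5 Final Correctness Argument

**Proof of Theorem 1.** Relevance analysis terminates because $J'$ is finite and $D\subseteq J'$. The magic transformation processes finitely many pairs of a rule and an adornment, and the other transformations are finite rewritings. The chase terminates by Proposition 4(b). Let $I,\mu,M$ be its final state and structure. All equivalence classes are finite, so line 8 terminates as well.

By (C2), constants have constant representatives. So a tuple $\vec b$ of constants is output if and only if $Q(\mu(\vec b))\in I$, that is, if and only if $M\models Q(\vec b)$.

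If $\vec b$ is output, then it is an answer by Propositions 4(a) and 1. Conversely, let $\vec b$ be an answer. Then $Q(\vec b)\in J$ by Proposition 1, and so $P_4\cup B\models_\approx Q(\vec b)$ by Proposition 2. Proposition 3 gives $M\models Q(\vec b)$, so $\vec b$ is output. ∎
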